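# The Optimal Multipass Trade-off for Nonmonotonic Regularized Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the $k$-Cardinality Constrained Regularized Submodular Maximization ($k$-CCRSM) problem: choose at most $k$ of $n$ streamed elements to maximize $f-c$, where $f$ is non-negative submodular and $c$ is non-negative modular. We determine the best bicriteria guarantee when $f$ need not be monotonic, the order is adversarial, and passes and memory are limited but running time is not. Against an optimum $O$, it is $f(O)-\sqrt{c(O)(2f(O)-c(O))}$ if $f(O)\leqslant\frac52c(O)$, and $\frac12f(O)-\frac34c(O)$ otherwise. A deterministic algorithm comes within $\varepsilon f(O)$ of this value with $\mathcal O(1/\varepsilon)$ passes, $\mathcal O_\varepsilon(k)$ words of memory, and a final search that is exponential in $k$. Conversely, at every ratio $f(O)/c(O)>1$, exceeding it by a constant fraction of $f(O)$ requires the product of passes and memory to be $\Omega(\min\{n,2^{\Omega(k)}\}/k^2)$, even with randomization.

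**Key words:** submodular optimization; regularized model; multipass streaming; bicriteria approximation; lower bounds

## 1 Introduction

Many selection tasks, such as summarizing data or forming a team, have a revenue with diminishing returns and a price for each chosen item [1–3]. They lead to the $k$-CCRSM problem of maximizing $f(S)-c(S)$ subject to $|S|\leqslant k$. The two terms can almost cancel, so guarantees treat them separately.

**Definition 1** An algorithm is a $(\rho_1,\rho_2)$-bicriteria approximation if its output $S$ has size at most $k$ and
$$\mathbf E[f(S)-c(S)]\geqslant\rho_1f(O)-\rho_2c(O),$$
where $O$ is an optimal solution.

Gong, Gao, Wang, and Yang [4] gave two multipass threshold algorithms for this problem, one for monotonic $f$ and one for general $f$. Both assume an estimate of the optimum, and the guarantee of the second tends at best to $(1/4,1)$. Their two settings suggest a question. If the stream can be read many times, does a nonmonotonic revenue force us to pay more cost for the same share of revenue, and exactly how much must we pay? To isolate the effect of streaming, we leave running time unrestricted.

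**Definition 2** A pair $\rho_1,\rho_2>0$ is attainable if, for every $\varepsilon>0$, there is a streaming $(\rho_1-\varepsilon,\rho_2)$-bicriteria approximation whose passes and memory are polynomial in $k$ and $\log n$.

The answer is given by the function
$$\Psi(x,y)=\max_{0\leqslant t\leqslant1}\frac{tx-(t+t^2/2)y}{1+t}=\begin{cases}0,&x\leqslant y;\\ x-\sqrt{y(2x-y)},&y\leqslant x\leqslant 5y/2;\\ x/2-3y/4,&x\geqslant5y/2.\end{cases}\tag{1}$$

Our results are as follows. Neither algorithm needs an estimate of the optimum.

- As a baseline, for monotonic $f$ we attain the offline pairs $(1-\mathrm e^{-t},t)$, $0<t\leqslant1$, in $\mathcal O(1/\varepsilon)$ passes (Theorem 1).
- For general $f$, a deterministic algorithm obtains $f(S)-c(S)\geqslant\Psi((1-\varepsilon)f(O),c(O))$. It uses $\mathcal O(1/\varepsilon)$ passes, $\mathcal O(k\varepsilon^{-2}\log(1/\varepsilon))$ words, and a final search over $(1/\varepsilon)^{\mathcal O(k)}$ sets. In particular, it is a $(1/2-\varepsilon,3/4)$-bicriteria approximation (Theorem 2).
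- At every ratio $f(O)/c(O)>1$, exceeding $\Psi$ by a constant fraction of $f(O)$ requires the product of passes and memory to be $\Omega(\min\{n,2^{\Omega(k)}\}/k^2)$ (Theorem 3).

It follows (Corollary 1) that, for general $f$, a pair is attainable if and only if
$$\rho_1\leqslant\frac12\quad\text{and}\quad\rho_2\geqslant\rho_1+\frac{\rho_1^2}{2(1-\rho_1)}.\tag{2}$$
The least cost coefficient is therefore $\rho_1+\rho_1^2/2+\rho_1^3/2+\cdots$. For monotonic $f$, the coefficient $-\ln(1-\rho_1)=\rho_1+\rho_1^2/2+\rho_1^3/3+\cdots$ suffices. The nonmonotonic problem is thus strictly harder at every point, although the two curves agree to second order.

Section 2 reviews earlier work, and Section 3 fixes the model. Sections 4 and 5 treat the monotonic and nonmonotonic settings. Section 6 proves the lower bound, and Section 7 concludes.

## 2 Related Work

### 2.1 Centralized algorithms

For monotonic $f$, Sviridenko et al. [5] obtained essentially the pair $(1-1/\mathrm e,1)$. Feldman [6] introduced the distorted objective, whose weights change over time, and Harshaw et al. [1] developed its greedy form. The curve $(1-\mathrm e^{-t},t)$ is optimal in polynomial time [7].

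For general $f$, the algorithm of Lu et al. [8] approaches $(t\mathrm e^{-t},t)$ in polynomial time (see Ref. [7]), and Qi [9] obtained $(0.385,1)$. Qi also showed that the ratio $0.478$ needs exponentially many queries, even when $c=0$. Hence no polynomial-time algorithm has the guarantee of Theorem 2.

When $c=0$ and time exponential in $k$ is allowed, Rubinstein and Zhao [10] reached $0.539$, and Nematollahi et al. [11] reached $1-1/\mathrm e-\varepsilon$. In that offline regime, unlike ours, losing monotonicity costs nothing.

### 2.2 Streaming algorithms

First let $c=0$. For monotonic $f$, the optimal ratio is $1/2$ in one pass [12, 13] and $1-1/\mathrm e$ in a constant number of passes [14, 15]. For general $f$, Alaluf et al. [16] achieved $1/2-\varepsilon$ in one pass with an exhaustive final search. Reference [10] showed that one pass cannot beat $1/2$ even in random order. With polynomially many queries, the optimal one-pass ratio is $4/9$ [17].

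With a regularizer and monotonic $f$, Refs. [2, 3] achieved about $(0.382,1)$ in one pass. The closest multipass work for general $f$ is Ref. [4]. We know of no earlier tight trade-off for that setting.

We borrow several techniques. Decreasing thresholds come from Refs. [4, 18], distortion from Refs. [1, 6], and the deletion of obsolete guesses from Ref. [19]. Keeping disjoint solutions, and combining one of them with the stored part of the optimum, follows Refs. [10, 16]. Multiparty disjointness was used for multipass coverage bounds in Ref. [15], and cut-like hard instances appear in Ref. [16]. The new ingredients are the analysis of a linear distortion and the instances that show it to be optimal.

## 3 Preliminary

**(1) Element stream model**

The ground set $V$ has at most $n$ elements, with names of $\mathcal O(\log n)$ bits. Each pass presents $V$ in an adversarial order. An algorithm may query $f$ and $c$ on sets of elements that it has already seen. Its memory is everything that it retains between two arrivals. A word holds a name or a counter.

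**(2) Submodular function**

We write $f(A|B)=f(A\cup B)-f(B)$, $[x]_+=\max\{x,0\}$, and $[N]=\{1,\ldots,N\}$. A function $f$ is submodular if $f(v|A)\geqslant f(v|B)$ whenever $A\subseteq B$ and $v\notin B$. We use two standard facts.

**Lemma 1** (a) If $g$ is submodular, $g(\varnothing)\geqslant0$, and $|Z|>k$, then some $Z'\subseteq Z$ of size $k$ has $g(Z')\geqslant kg(Z)/|Z|$.

(b) Let $f$ be non-negative and submodular, and let $O\subseteq V$. Among any $P$ pairwise disjoint sets there is one, $R$, such that $f(O\cup R')\geqslant(1-1/P)f(O)$ for all $R'\subseteq R$.

**Proof** (a) Submodularity gives $\sum_{v\in Z}(g(Z)-g(Z-v))\leqslant g(Z)-g(\varnothing)\leqslant g(Z)$. So some $v$ has $g(Z-v)\geqslant(1-1/|Z|)g(Z)$, and we iterate.

(b) Otherwise there are disjoint $R'_1,\ldots,R'_P$ with $f(R'_l|O)<-f(O)/P$ for all $l$. Then $f(O\cup\bigcup_lR'_l)\leqslant f(O)+\sum_lf(R'_l|O)<0$, a contradiction. ■

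**(3) $k$-CCRSM problem**

Throughout, $f$ is non-negative and submodular, and $c$ is additive with non-negative element costs. We call $g=f-c$ the profit. A set is feasible if its size is at most $k$.

The derivative in $t$ of the quotient in Formula (1) has the sign of $2x-y-y(1+t)^2$. This gives the closed form stated there.

## 4 $k$-CCRSM in a Monotonic Setting

This section develops the threshold routine used in both settings. Monotonicity is needed only in Theorem 1. Fix $\varepsilon\in(0,1/2)$ and let $P=\lceil14/\varepsilon\rceil$.

### 4.1 Description of Algorithm 1

A *run* of Algorithm 1 has a size $s\in[k]$, a scale $\Gamma>0$, and a nonincreasing $3$-Lipschitz weight $w:[0,1]\to[1,\infty)$. Its threshold is proportional to an integer level $a$. The level falls after a pass that accepts too few elements, and rises when the weight on the cost is reduced.

**Algorithm 1 Threshold run with parameters $(s,\Gamma,w)$**

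```
R ← ∅;  a ← P
for j = 1, ..., P do                              (stage j)
    λ_j ← w((j−1)/P);  b ← ⌊js/P⌋ − ⌊(j−1)s/P⌋
    while b > 0 and a > 0 do
        for each element v offered in the next pass do
            if b > 0 and f(v|R) − λ_j c(v) ≥ aΓ/(Ps) then
                R ← R + v;  b ← b − 1
        if b > 0 then a ← a − 1
    a ← a + 1
return R
```

The scale is found by the following *scale search*. A preliminary pass finds a set of size at most one with maximum profit $M\geqslant0$. This set initializes a record $S_0$. If $M=0$, we stop. Otherwise we start, in parallel, the same collection of runs for each scale
$$\Gamma\in\{2M,4M,8M,\ldots\},\qquad\Gamma\leqslant6kM/\varepsilon.$$
Whenever the set of a run has a larger profit than $S_0$, it is copied into $S_0$. All runs of scale $\Gamma$ are deleted as soon as $g(S_0)\geqslant\Gamma$.

For monotonic $f$, we use one run per scale, with $s=k$ and $w(z)=\mathrm e^{1-z}$. Every element is offered to every run, and the output is $S_0$.

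### 4.2 Theoretical performance guarantees

Give a run $s$ slots, and let stage $j$ own the slots $i$ with $(j-1)/P<i/s\leqslant j/P$. The elements accepted in a stage fill its slots in order. Any remaining slots of the stage stay blank, which happens only when $a=0$. Let $R_i$ be the set of elements in the first $i$ slots, and put
$$\Delta_i=f(R_i)-f(R_{i-1})-w(i/s)\,\bigl(c(R_i)-c(R_{i-1})\bigr).$$

**Lemma 2** Suppose that $|T|\leqslant s$, $3c(T)\leqslant\Gamma$, and all elements of $T$ are offered to the run in every pass. Then every slot $i$ has $\Delta_i\geqslant0$ and
$$s\Delta_i\geqslant\min\{\Gamma,\ f(T|R_{i-1})-w(i/s)c(T)\}-2\Gamma/P.$$

**Proof** We claim that throughout stage $j$,
$$(a+1)\Gamma/P\geqslant\min\{\Gamma,\ f(T|R)-\lambda_jc(T)\}.\tag{3}$$
This holds initially because $a=P$. Three kinds of event can affect it.

First, an element $v$ may be accepted. If $v\notin T$, then $f(T|R)$ changes by $f(v|R\cup T)-f(v|R)\leqslant0$. If $v\in T$, it changes by $-f(v|R)<0$.

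Second, a pass may lower the level from $a$ to $a-1$. Every $o\in T\setminus R$ was then tested and rejected in that pass. By submodularity,
$$f(T|R)\leqslant\sum_{o\in T\setminus R}f(o|R)\leqslant\lambda_jc(T)+a\Gamma/P,$$
which gives Formula (3) at the new level.

Third, the stage may change. The left side rises by $\Gamma/P$, and the right side rises by at most $3c(T)/P\leqslant\Gamma/P$. This proves the claim.

Now let $a$ be the level when slot $i$ of stage $j$ is filled or left blank. We have $w(i/s)\leqslant\lambda_j\leqslant w(i/s)+3/P$. Hence $s\Delta_i\geqslant a\Gamma/P\geqslant0$, where both quantities are zero for a blank slot. Formula (3) with $R=R_{i-1}$ finishes the proof. ■

**Lemma 3** With $J$ runs per scale, the scale search uses at most $3P+1$ passes, $\mathcal O(Jk\log P)$ words, and $\mathcal O(JPn\log(k/\varepsilon))$ queries. For every feasible $O$, at least one of the following holds at the end:

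(i) $g(S_0)\geqslant[(1-\varepsilon)f(O)-c(O)]_+$;

(ii) a scale $\Gamma$ with $3c(O)\leqslant3f(O)\leqslant\Gamma\leqslant6f(O)$ has survived.

**Proof** Each pass of a run either ends a stage or lowers the level. The level starts at $P$, rises $P$ times, and is never negative. So a run makes at most $3P$ passes. There are $\mathcal O(\log(k/\varepsilon))$ scales, which gives the query bound.

Each acceptance raises $g(R)$ by at least $\Gamma/(Pk)$, so $|R|\leqslant Pk\,g(S_0)/\Gamma$. At any time, all surviving scales exceed $g(S_0)$. Number them $l=0,1,\ldots$ in increasing order. A run of the $l$-th scale holds at most $k\min\{1,P2^{-l}\}$ elements, and these bounds sum to $\mathcal O(k\log P)$. The counters fit in the same bound. The values $M$ and $g(S_0)$ can be recomputed from stored sets.

Suppose that (i) fails. Since $g(S_0)\geqslant M\geqslant0$, we have $(1-\varepsilon)f(O)-c(O)>g(S_0)$. Thus $f(O)>g(S_0)\geqslant M$ and $f(O)>c(O)$. Also $\varepsilon f(O)<g(O)\leqslant kM$, where the last step uses submodularity and $g(\varnothing)\geqslant0$. So $M>0$ and some scale lies in $[3f(O),6f(O)]$. It exceeds $g(S_0)$ and is never deleted. ■

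Every guarantee below has the form $\rho_1(1-\varepsilon)f(O)-\rho_2c(O)$ with $\rho_1\leqslant\min\{1,\rho_2\}$. In case (i), $S_0$ already meets it, so we need only treat case (ii).

**Theorem 1** Let $f$ be monotonic. With $\mathcal O(1/\varepsilon)$ passes, $\mathcal O(k\log(1/\varepsilon))$ words, and $\mathcal O(n\varepsilon^{-1}\log(k/\varepsilon))$ queries, the algorithm of Section 4.1 finds a feasible $S_0$ such that, for all feasible $O$ and all $t\in[0,1]$,
$$g(S_0)\geqslant(1-\mathrm e^{-t})(1-\varepsilon)f(O)-t\,c(O).$$

**Proof** Take the run with the scale in case (ii), and put $F=(1-\varepsilon)f(O)$. Lemma 2 with $T=O$ and monotonicity give
$$k\Delta_i+f(R_{i-1})\geqslant[F-w(i/k)c(O)]_+.$$
Let $\Phi_i=\mathrm e^{i/k-1}f(R_i)-c(R_i)$. Since $\Delta_i\geqslant0$ and $k(1-\mathrm e^{-1/k})\leqslant1$,
$$\begin{aligned}\Phi_i-\Phi_{i-1}&=\mathrm e^{i/k-1}\bigl(\Delta_i+(1-\mathrm e^{-1/k})f(R_{i-1})\bigr)\\&\geqslant\bigl(\mathrm e^{i/k-1}-\mathrm e^{(i-1)/k-1}\bigr)\bigl(k\Delta_i+f(R_{i-1})\bigr)\\&\geqslant\int_{(i-1)/k}^{i/k}[\mathrm e^{z-1}F-c(O)]_+\,\mathrm dz.\end{aligned}$$
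Summing gives $g(S_0)\geqslant\Phi_k\geqslant\int_0^t(\mathrm e^{-z}F-c(O))\,\mathrm dz$. Lemma 3 with $J=1$ bounds the resources. ■

## 5 $k$-CCRSM in a Nonmonotonic Setting

### 5.1 Description of Algorithm 2

Algorithm 2 keeps $P$ disjoint sets for each choice of parameters, so that one of them barely harms the optimum. Optimal elements held by the other runs are recovered by the final search. The size $s$ is a guess of the number of optimal elements that are not stored.

**Algorithm 2 Multipass algorithm for nonmonotonic $k$-CCRSM**

1. Set $w(z)=2-z$.
2. Perform the scale search. For each scale $\Gamma$ and each $s\in\{\lceil hk/P\rceil:h\in[P]\}$, use a *group* of $P$ runs with parameters $(s,\Gamma,w)$.
3. Within a group, offer each arriving element to the runs in turn. Withhold it from a run if another run of that group holds it.
4. After the last pass, let $K$ be the union of $S_0$ and the sets of all surviving runs. Return a feasible $S\subseteq K$ of maximum profit.

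### 5.2 Theoretical performance guarantees

Fix a feasible $O$, and write $\nu=g(S)\geqslant0$ and $F=(1-\varepsilon)f(O)$. We may assume that case (ii) of Lemma 3 holds, with scale $\Gamma$. We may also assume $\nu\leqslant f(O)$, since $\Psi(F,c(O))\leqslant f(O)$.

The next lemma says that, unless the final search does well, a slot can have a small gain only if much cost has already been spent. The linear weight converts this spent cost into profit.

**Lemma 4** Some surviving run satisfies, for all its slots $i$,
$$s\Delta_i+c(R_{i-1})\geqslant[F-\nu-(2-i/s)c(O)]_+.$$

**Proof** Let $H=O\cap K$ and $T=O\setminus K$. Take the least $h\in[P]$ with $hk/P\geqslant|T|$, and put $s=\lceil hk/P\rceil$. Then
$$|T|\leqslant s\leqslant k,\qquad s-1\leqslant|T|+k/P.$$
The final sets of the group $(s,\Gamma)$ are disjoint subsets of $K$. Choose a run of this group by Lemma 1(b), so that
$$f(O\cup R_{i-1})\geqslant(1-1/P)f(O)\quad\text{for all }i.$$
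The set $H\cup R_{i-1}$ lies in $K$ and has size at most $(1+1/P)k$. By Lemma 1(a) and the choice of $S$, its profit is at most $(1+1/P)\nu$. Since $T$ is disjoint from this set,
$$\begin{aligned}f(T|R_{i-1})&\geqslant f(T|H\cup R_{i-1})=f(O\cup R_{i-1})-f(H\cup R_{i-1})\\&\geqslant(1-2/P)f(O)-\nu-c(H)-c(R_{i-1}).\end{aligned}\tag{4}$$

No run of the group ever holds an element of $T$. Hence these elements are always offered, and Lemma 2 applies. Use Formula (4), $c(H)+w(i/s)c(T)\leqslant w(i/s)c(O)$, and $f(O)\leqslant\Gamma\leqslant6f(O)$ to obtain
$$s\Delta_i+c(R_{i-1})\geqslant(1-14/P)f(O)-\nu-w(i/s)c(O).$$
The left side is also non-negative, and $14/P\leqslant\varepsilon$. ■

**Theorem 2** For every non-negative submodular $f$, Algorithm 2 returns a feasible $S$ such that, for all feasible $O$,
$$f(S)-c(S)\geqslant\Psi\bigl((1-\varepsilon)f(O),\,c(O)\bigr).$$
It is deterministic, makes $\mathcal O(1/\varepsilon)$ passes, and uses $\mathcal O(k\varepsilon^{-2}\log(1/\varepsilon))$ words. It makes $\mathcal O(n\varepsilon^{-3}\log(k/\varepsilon))$ queries during the passes and $(1/\varepsilon)^{\mathcal O(k)}$ queries afterwards.

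**Proof** For the run of Lemma 4, let $\Phi_i=f(R_i)-(2-i/s)c(R_i)$. Then $\Phi_0\geqslant0$, $\Phi_s=g(R_s)\leqslant\nu$, and
$$\Phi_i-\Phi_{i-1}=\Delta_i+c(R_{i-1})/s.$$
Sum Lemma 4 over the slots. The result is a left Riemann sum of a nonincreasing function, so for each $t\in[0,1]$,
$$\nu\geqslant\int_0^1[F-\nu-(1+z)c(O)]_+\,\mathrm dz\geqslant t(F-\nu)-\Bigl(t+\frac{t^2}2\Bigr)c(O).$$
Solving for $\nu$ and maximizing over $t$ gives $\nu\geqslant\Psi(F,c(O))$.

Lemma 3 with $J\leqslant P^2$ bounds the resources of the passes. Since $|K|=\mathcal O(kP^2\log P)$, the set $K$ has $P^{\mathcal O(k)}$ feasible subsets. They can be enumerated with $\mathcal O(k)$ additional words. ■

**Remark 1** A randomized polynomial-time variant improves both coefficients of Ref. [4]. Lemma 5.2 of Ref. [9] finds, in polynomial time, a feasible subset of $K$ with expected profit at least $\max_Z(\alpha f(Z)-c(Z))$. Here $\alpha=0.385$ and $Z$ ranges over the feasible subsets of $K$. Use $w(z)=1+(1-z)/\alpha$, and return the better of that subset and $S_0$.

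Let $\nu$ be the larger of this maximum and $g(S_0)$. We may assume $\nu\leqslant\alpha f(O)$. Applying Lemma 1(a) to $\alpha f-c$ in the proof of Lemma 4 gives
$$s\Delta_i+c(R_{i-1})/\alpha\geqslant F-(\nu+c(H))/\alpha-w(i/s)c(T).$$
The left side averages to $g(R_s)-f(\varnothing)\leqslant\nu$, and $w(i/s)$ averages to at most $1+1/(2\alpha)\leqslant1/\alpha$. Hence $\nu\geqslant(\alpha F-c(O))/(1+\alpha)$. For small $\varepsilon$, this is a $(0.277,0.723)$-bicriteria approximation.

## 6 A Matching Lower Bound

We reduce from multiparty set disjointness. There are $r\geqslant2$ players, and player $l$ holds $X_l\subseteq[N]$. The input is promised to be of one of two types:

- *disjoint*: the sets are pairwise disjoint;
- *intersecting*: one index $i$ lies in all the sets, which are otherwise pairwise disjoint.

Every randomized blackboard protocol that distinguishes the two types with error at most $1/3$ communicates $\Omega(N/r)$ bits, with any number of rounds [20, 21].

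### 6.1 Description of the instances

Fix $\zeta>1$, the intended ratio $f(O)/c(O)$. For $D>0$, define
$$W(x)=\int_0^x[D-z]_+\,\mathrm dz,\qquad\theta=W(1).$$
The function $W$ is nondecreasing, concave, and $D$-Lipschitz. Choose the unique $D$ with $\zeta=1+D+\theta$. For $t\in[0,1]$,
$$t\zeta-t-t^2/2=t\theta+(tD-t^2/2)\leqslant(1+t)\theta,$$
with equality at $t=\min\{D,1\}$. Therefore
$$\Psi(\zeta,1)=\theta.\tag{5}$$

Let $q\geqslant2$ be an integer, and let $k\geqslant2q^2$. Put
$$L=\lfloor k/q^2\rfloor,\qquad U=[L]\times[q],\qquad r=k-qL,\qquad\eta=q/r.$$
Then $L\geqslant k/(2q^2)$, $k/r\leqslant q/(q-1)\leqslant2$, and $r\geqslant q^2$.

For every $N\leqslant\exp(k/(6q^5))$, there are sets $B_1,\ldots,B_N\subseteq U$ with
$$|B_j|=L,\qquad|B_j\cap B_{j'}|\leqslant(1+1/q)L/q\quad(j\neq j').\tag{6}$$
To see this, take graphs of words in $[q]^L$. By the Chernoff bound, at most a fraction $\exp(-L/(3q^3))$ of all words agree with a given word in more than $(1+1/q)L/q$ places. The usual greedy (Gilbert–Varshamov) selection therefore finds enough words. These sets are fixed in advance.

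The ground set consists of $U$ and one *token* $v_{j,l}$ for each $l\in[r]$ and $j\in X_l$. We call $j$ the *class* of the token. Elements of $U$ cost nothing, and each token costs $(1+1/q)/r$.

For a set $S$ and $u\in U$, consider the tokens of $S$ whose class $j$ satisfies $u\in B_j$. Let $d_u$ be the number of distinct classes among them, and let $d_u+y_u$ be their total number. Let $x_u=1$ if $u\in S$, and $x_u=0$ otherwise. Define
$$h_u(S)=\theta x_u+(1-x_u)\bigl(W(\eta d_u)+D\eta y_u\bigr)-\eta^2d_uy_u,\tag{7}$$
$$g(S)=\frac1{qL}\sum_{u\in U}h_u(S),\qquad f(S)=g(S)+c(S).$$
These values depend only on the names of the elements of $S$, so every player can evaluate them.

The idea is as follows. Without a repeated class, a solution earns about $\theta$ at each $u$, either from $u$ itself or from tokens. The $r$ tokens of a common class $i$ earn about $D$ in total while using only $B_i$, so the rest of $U$ can still be collected. The last term of Formula (7) makes the function submodular, and the cost is just large enough to keep $f$ non-negative.

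### 6.2 Analysis of the instances

Let $y(S)$ be the number of tokens in $S$ minus the number of their classes. By the promise, $y(S)>0$ only if the input is intersecting and $S$ has $y(S)+1$ tokens of the common class $i$. In particular, $y(S)<r$.

**Lemma 5** On both types of input, $f$ is submodular and non-negative.

**Proof** Fix $u$, and drop the subscripts from $x_u,d_u,y_u$. The marginal value of an element for $h_u$ is zero, except in three cases:

- for $u$ itself, it is $\theta-W(\eta d)-D\eta y$;
- for a token of an absent class $j$ with $u\in B_j$, it is $(1-x)\bigl(W(\eta(d+1))-W(\eta d)\bigr)-\eta^2y$;
- for a token of a present class $j$ with $u\in B_j$, it is $(1-x)D\eta-\eta^2d$.

Each expression is nonincreasing in $x$, $d$, and $y$, and these quantities never decrease as the set grows.

It remains to consider a token outside $S'\supseteq S$ whose class is absent from $S$ but present in $S'$. This class has at least two tokens, so it is the common class. Thus $y=0$ for $S$. The parameters of $S'$ satisfy $x'\geqslant x$ and $d'\geqslant d+1$. The marginal value at $S$ is at least
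$$(1-x)\eta\bigl(D-\eta(d+1)\bigr)\geqslant(1-x')D\eta-\eta^2d',$$
and the right side is the marginal value at $S'$. So every $h_u$ is submodular, and hence so is $f$.

Only the last term of Formula (7) can be negative, and it vanishes if $y(S)=0$. Otherwise, $y_u=y(S)$ on $B_i$ and $y_u=0$ elsewhere. Let $z$ count the tokens of $S$ outside class $i$. By Formula (6),
$$\frac{\eta^2}{qL}\sum_ud_uy_u\leqslant\frac{q\,y(S)}{r^2L}\Bigl(L+\frac{z(1+1/q)L}{q}\Bigr)\leqslant\frac{y(S)+(1+1/q)z}{r}\leqslant c(S),$$
where we used $q\leqslant r$ and $y(S)\leqslant r$. Hence $f(S)\geqslant0$. ■

**Lemma 6** Every feasible $S$ satisfies
$$g(S)\leqslant\theta+\frac{4D}{\sqrt q}+\frac{D\,y(S)}r.$$

**Proof** Since $\theta=W(1)$,
$$h_u(S)\leqslant\max\{\theta,W(\eta d_u)\}+D\eta y_u\leqslant\theta+D[\eta d_u-1]_++D\eta y_u.$$
Choose $u\in U$ uniformly at random. Then $\mathbf E[\eta y_u]=y(S)/r$.

Let $m\leqslant k$ be the number of classes present in $S$. We have $\mathbf E[\eta d_u]=m/r\leqslant1+2/q$. Formula (6) gives $\mathbf E[d_u^2]\leqslant m/q+m^2(1+1/q)/q^2$, and so
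$$\operatorname{Var}(\eta d_u)\leqslant\frac{qm}{r^2}+\frac{m^2}{qr^2}\leqslant\frac6q.$$
It follows that $\mathbf E[\eta d_u-1]_+\leqslant2/q+\sqrt{6/q}\leqslant4/\sqrt q$. ■

**Lemma 7** On an intersecting input, every optimal solution $O$ satisfies
$$|f(O)-\zeta|+|c(O)-1|=\mathcal O(q^{-1/2}),$$
with a constant depending only on $\zeta$.

**Proof** Take $U\setminus B_i$ together with the $r$ tokens of class $i$. This set is feasible. It has $h_u=\theta$ for $u\notin B_i$. For $u\in B_i$, it has
$$h_u=W(\eta)+(r-1)\eta(D-\eta)\geqslant q(D-\eta).$$
As $\eta\leqslant1/q$, we get $g(O)\geqslant\theta+D-(\theta+1)/q$.

Comparison with Lemma 6 shows that $|g(O)-\theta-D|=\mathcal O(q^{-1/2})$ and $y(O)/r\geqslant1-\mathcal O(q^{-1/2})$. Finally,
$$\frac{y(O)}r\leqslant c(O)\leqslant\Bigl(1+\frac1q\Bigr)\frac kr\leqslant\frac{q+1}{q-1}.$$
The claim follows from $f=g+c$ and $\zeta=1+D+\theta$. ■

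**Theorem 3** For all $\zeta>1$ and $\varepsilon>0$, there is $\gamma>0$ such that the following holds for all sufficiently large $k$ and all $n\geqslant2k$. There is a family of instances with at most $n$ elements in which every optimal solution $O$ satisfies
$$|f(O)-\zeta|\leqslant\varepsilon,\qquad|c(O)-1|\leqslant\varepsilon.$$
If a randomized $p$-pass algorithm for $k$-CCRSM with $\mu$ bits of memory achieves
$$\mathbf E[f(S)-c(S)]\geqslant\Psi(\zeta,1)+\varepsilon$$
on every instance of the family, then
$$p\mu=\Omega\bigl(\min\{n,\mathrm e^{\gamma k}\}/k^2\bigr).$$
The constant depends only on $\zeta$ and $\varepsilon$. Running time and the number of queries are unrestricted.

**Proof** Choose $q$ so large that $4D/\sqrt q\leqslant\varepsilon/2$ and the error in Lemma 7 is at most $\varepsilon$. Put $\gamma=1/(6q^5)$ and $N=\min\{n-k,\lfloor\mathrm e^{\gamma k}\rfloor\}$. By Lemma 5, both types of input give valid instances. They have at most $qL+r+N\leqslant n$ elements. The family consists of those from intersecting inputs.

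The players simulate the algorithm. In each pass, the first player feeds it $U$. Then each player in turn feeds it his or her tokens and writes the memory state on the blackboard. Queries are answered by Formula (7) without communication. One simulation costs $\mathcal O(pr\mu)$ bits.

On a disjoint input, the output has $y(S)=0$. On an intersecting input, Formula (5) and Lemma 6 give
$$\theta+\varepsilon\leqslant\mathbf E[g(S)]\leqslant\theta+\varepsilon/2+D\Pr[y(S)>0].$$
So $y(S)>0$ with probability at least $\varepsilon/(2D)$.

The players perform $\lceil4D/\varepsilon\rceil$ independent simulations, and answer "intersecting" if some output has two tokens of one class. The error probability is at most $\mathrm e^{-2}<1/3$. The disjointness bound gives $pr\mu=\Omega(N/r)$, and $r\leqslant k$. ■

**Corollary 1** For general non-negative submodular $f$, a pair $\rho_1,\rho_2>0$ is attainable if and only if it satisfies Formula (2).

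**Proof** For $\rho_1\leqslant1/2$, put $t=\rho_1/(1-\rho_1)\in(0,1]$. Then $t/(1+t)=\rho_1$, and
$$\beta:=\frac{t+t^2/2}{1+t}=\rho_1+\frac{\rho_1^2}{2(1-\rho_1)}.$$
Theorem 2 proves sufficiency.

Suppose that Formula (2) fails. We claim that $\rho_1\zeta-\rho_2>\Psi(\zeta,1)$ for some $\zeta>1$. If $\rho_1>1/2$, every large $\zeta$ works. Otherwise $\rho_2<\beta$, and we take $\zeta=1+t+t^2/2$, for which $\Psi(\zeta,1)=t^2/2=\rho_1\zeta-\beta$.

For small $\varepsilon$, a $(\rho_1-\varepsilon,\rho_2)$-bicriteria approximation therefore meets the hypothesis of Theorem 3. With $n=\lceil\mathrm e^{\gamma k}\rceil$, the product of its passes and memory is exponential in $k$. It is thus not polynomial in $k$ and $\log n$. ■

**Remark 2** Every feasible set in these instances costs at most $3$. Taking $\zeta$ large shows that the bound of Theorem 3 also applies to any constant ratio above $1/2$ for maximizing a nonmonotonic $f$ alone.

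## 7 Conclusion

We have determined the attainable bicriteria pairs for nonmonotonic $k$-CCRSM in adversarial multipass streams with unrestricted running time. Their boundary is the curve
$$\Bigl(\frac t{1+t},\ \frac{t+t^2/2}{1+t}\Bigr),\qquad0<t\leqslant1,$$
which ends at $(1/2,3/4)$. One deterministic algorithm approaches the whole curve with $\mathcal O(1/\varepsilon)$ passes and memory linear in $k$. No algorithm with passes and memory polynomial in $k$ and $\log n$ improves on it. We have not determined the least number of passes needed, or the best curve in polynomial time.
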